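\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Faults versus Rounds in Byzantine-Secure\\ High Dimensional Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed learning with $m$ workers, each holding $n$ of $N=nm$ samples, when up to $q$ workers are Byzantine in each round. Su and Xu showed that a secured gradient descent estimates the minimizer of a strongly convex risk on $\R^d$ to error $O(\sqrt{(d+q)/N})$ in $O(\log N)$ rounds.

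We give a polynomial-time method that reaches this error against the same adversary, with workers that still return one local gradient per round. Its guarantee is never slower, and it improves automatically with the continuity of the population Hessian. If $n\le d$ and $N\ge(d(d+q))^{1+\Omega(1)}$, it needs $O(\log\log N)$ rounds when the Hessian is Lipschitz on a bounded domain, and $O(1)$ rounds when the risk is quadratic. This holds even for $n=1$. We also prove lower bounds for all protocols in which workers answer gradient queries. For $n\le d$, they determine the optimal number of rounds as a function of $q$ up to constant factors, outside a polylogarithmic window. For gradients of bounded variance, the speed-up disappears at $q\approx N/d$. For sub-exponential gradients it disappears at $q\approx m\sqrt{n/d}$, a threshold that we attain with a computationally unrestricted learner.
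\end{abstract}

\section{Introduction}
In federated learning the data stay with external workers, some of whom may be controlled by an adversary. Su and Xu \cite{SX} studied this problem under two practical constraints.
\begin{itemize}
\item Local samples are small: the local sample size $n$ may be far below the dimension $d$.
\item Rounds are expensive, because each one synchronizes all the workers.
\end{itemize}
Their main theorem \cite[Theorem 1]{SX} states that, for $N\gtrsim d^2\log^8(Nd)+q$ and $4q\le m\le e^{\sqrt d}$, gradient descent with a filtering aggregator reaches error of order
\[
\Delta\triangleq\sqrt{(d+q)/N}
\]
in $O(\log N)$ rounds. Zhu et al.\ \cite{Zhu} later obtained this error, up to a logarithm, under bounded gradient covariance, and proved it optimal for that class. Their methods also converge linearly, and so take order $\log(1/\Delta)$ rounds. The usual way to save rounds is to precondition with a local risk or Hessian \cite{DANE,JLY,GMM}. This requires one machine to see the curvature accurately, which the first constraint rules out. We ask how many rounds are needed under both constraints, and how the answer depends on $q$.

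\paragraph{Contributions:}
We keep the adversary, the worker program and the error of \cite{SX}, and change only the learner. Each worker is queried along its own random direction, and the learner assembles a robust Newton step from the replies. Let $\omega(s)$ be the oscillation of the population Hessian within distance $s$ of the minimizer. For $n\le d$ and a bounded condition number, four rounds turn an error $e$ into
\[
O\Big(\big(\omega(O(e))+\gamma\big)\,e+\Delta\Big),\qquad \gamma=\sqrt{d(d+q)/N}\ \text{ up to a logarithm}
\]
(Theorem~\ref{thm:main}). The learner does not need to know $\omega$. If $\gamma\le N^{-\Omega(1)}$, this gives $O(1)$ rounds for linear regression with unknown covariance and $O(\log\log N)$ rounds for logistic regression.

We then show that both $\omega$ and a term growing with $q$ must appear (Theorems~\ref{thm:mod} and~\ref{thm:quad}), and obtain the optimal number of rounds (Corollary~\ref{cor:tight}). In particular, Byzantine workers cost rounds as well as accuracy.

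\subsection{Comparison with Fault-free Newton Methods}
Estimating a Hessian from gradient differences along random directions goes back to Spall \cite{Spall}. We use the spherical smoothing identity of Flaxman, Kalai and McMahan \cite{FKM}. The closest algorithmic idea is that of Jambulapati, Sidford and Tian \cite{JST}, who take Newton steps in parallel optimization using rank-one estimates of a smoothed Hessian. Distributed Newton methods with $O(d)$-size messages appear in \cite{IQR,Bullins}. None of these works allows corrupted replies.

\subsubsection{Why aggregate Hessian-vector products?}
Each worker supplies a noisy rank-one matrix. Filtering these as vectors in $\R^{d^2}$ would control the Frobenius error, which costs a further factor $\sqrt d$ in the sampling term. We never form a Hessian estimate. The learner solves the Newton system iteratively and runs a new $d$-dimensional robust aggregation for each product it needs, always on the same replies. The adversary influences the base point, the probing radius and the vectors being multiplied, so we prove a bound that is uniform in all three.

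\subsection{Further Related Work}
The statistical model was studied earlier in \cite{CSX}, and concurrently in \cite{Yin}. Gaucher, Dieuleveut and Hendrikx \cite{GDH} speed up Byzantine-robust optimization through acceleration and similarity. Round lower bounds for non-i.i.d.\ local functions are given in \cite{AS}.

Our aggregator is not new. It combines filtering \cite{DKK,SCV} with median-of-means grouping, as in \cite{DL,HLZ,DKP,Zhu}. Our lower bounds borrow the hidden-chain method of parallel optimization \cite{Nem}, the flattened quadratic chain of \cite{WS}, Gaussian conditioning for matrix-vector queries \cite{SER,BHSW}, and the use of contamination to hide a small total variation distance \cite{CGR,Yin}. A doubly logarithmic lower bound for second-order oracles appears in \cite{ASS}. Lower bounds for solving linear systems from exact, sequential matrix-vector products appear in \cite{DEM}.

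\paragraph{Notation}
$B(x,s)$ is a closed Euclidean ball and $S^{d-1}$ is the unit sphere. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

\section{System Model}
The data $X_1,\dots,X_N$ are i.i.d., and worker $j$ holds a block $\mathcal S_j$ of $n$ of them. The loss $f(x,\theta)$ need not be convex in $\theta$. The population risk is $F(\theta)=\E f(X,\theta)$. As in \cite{SX}, $\nabla F=\E\nabla f(X,\cdot)$, and the target $\theta^*$ satisfies $\nabla F(\theta^*)=0$.

The learner knows a ball $\Theta_0=B(\theta_0,r)$ containing $\theta^*$, and $\Pi$ denotes projection onto it. All assumptions are made on $\Theta=B(\theta_0,2r)$, which contains every point we query. (The unprojected iterates of \cite{SX} must likewise stay where the assumptions hold.)

In each round of a \emph{gradient protocol}, the learner sends one point to each worker. An honest worker $j$ that receives $\theta$ returns
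\[
g_j(\theta)=\frac1n\sum_{i\in\mathcal S_j}\nabla f(X_i,\theta).
\]
The same data are used in all rounds. The adversary replaces up to $q$ replies per round and may choose different workers each time. It knows all the data and all the learner's random bits. The method of \cite{SX} is a gradient protocol that sends every worker the same point.

\section{Our Algorithm and Main Results}
\begin{assumption}\label{a1}
On $\Theta$, $F$ is $M$-strongly convex with $M\ge1$, and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

Our method is Algorithm~\ref{alg:main}. The logarithmic factor $\ell$ is defined in Section~\ref{sec:results}, and the aggregator $\calR_k$ in Section~\ref{sec:agg}. The learner's time per iteration is polynomial in $m$, $d$, $L/M$ and $\log N$.

\begin{algorithm}[htb]
\caption{Safeguarded Robust Newton Method: Iteration $t\ge0$}\label{alg:main}
\emph{Initialization.} Draw $u_1,\dots,u_m$ independently and uniformly from $S^{d-1}$. Let $k_1=\min\{m,4(d+q)\}$ and $k_2=\min\{m,\lceil d\ell\rceil+8q\}$.
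\begin{enumerate}
\item \emph{First round.} Send $\theta_t$ to all workers, and let $G$ be $\calR_{k_1}$ of the replies. If $G=0$, set $\theta_{t+1}=\theta_t$ and end the iteration. Otherwise let $s=\min\{r,\|G\|/M\}$.
\item \emph{Second and third rounds.} Send $\theta_t+su_j$ and then $\theta_t-su_j$ to worker $j$. Let $\hat y_j$ be its first reply minus its second, divided by $2s$. For $v\in S^{d-1}$ and $a\ge0$ define
\[
\hat Z_j(v)=d\ip{u_j}{v}\hat y_j,\qquad \hat H(av)=a\,\calR_{k_2}\big(\hat Z_1(v),\dots,\hat Z_m(v)\big).
\]
\item \emph{No communication.} Starting from $p=0$, repeat $p\gets p-(G+\hat H(p))/L$ a total of $\lceil2(L/M)\log N\rceil$ times. Let $\theta'=\Pi(\theta_t+p)$.
\item \emph{Fourth round.} Send $\theta'$ to all workers, and let $G'$ be $\calR_{k_1}$ of the replies.
\item If $\|G'\|\le\frac{M}{8L}\|G\|$, set $\theta_{t+1}=\theta'$. Otherwise set $\theta_{t+1}=\Pi(\theta_t-G/L)$.
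\end{enumerate}
\end{algorithm}

\subsection{Main Results}\label{sec:results}
The remaining assumptions are also those of \cite{SX}. Call a random vector $Y$ \emph{sub-exponential} if $\E e^{\lambda\ip wY}\le e^{\sigma^2\lambda^2/2}$ for all unit $w$ and $|\lambda|\le1/\alpha$, where $\sigma,\alpha$ are absolute constants. Let
\[
h(X,\theta)=\nabla f(X,\theta)-\nabla f(X,\theta^*)-\nabla F(\theta).
\]
\begin{assumption}\label{a2}
$\nabla f(X,\theta^*)$ is sub-exponential.
\end{assumption}
\begin{assumption}\label{a3}
On an event $\mathcal E$ of probability at least $1-e^{-d}$, all the maps $\nabla f(X_i,\cdot)$, $i\le N$, are $L'$-Lipschitz on $\Theta$, where $L'\ge1$.
\end{assumption}
\begin{assumption}\label{a4}
$h(X,\theta)/\|\theta-\theta^*\|$ is sub-exponential for every $\theta\in\Theta\setminus\{\theta^*\}$.
\end{assumption}
The \emph{variance form} of Assumptions~\ref{a2} and~\ref{a4} asks only that $\E\ip wY^2\le\sigma^2$ for the same vectors $Y$ and all unit $w$.

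Fix $\ell\ge\log(3NdLL'(1+r))$. Under the hypotheses of \cite[Theorem 1]{SX} one can take $\ell=O(\log(Nd))$. Define
\[
\gamma=\sqrt{\Big(1+\frac dn\Big)\frac{d\ell+q}{m}},\qquad
\gamma^\circ=\Delta+\ell^2\sqrt{1+\frac dn}\,\Big(\sqrt{\frac dm}+\frac qm\Big).
\]
By Assumption~\ref{a1}, $\nabla^2F$ exists almost everywhere. Hence no further hypothesis is needed to define
\[
\omega(s)=\operatorname*{ess\,sup}_{x,y\in\Theta\cap B(\theta^*,s)}\|\nabla^2F(x)-\nabla^2F(y)\|\le L,\qquad \omega(0)=0.
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a1}--\ref{a4} hold, $4q\le m$, and $N\ge C(d\ell+q)$. With probability at least $1-4e^{-d}$, for every strategy of the adversary and all $t\ge0$, the errors $e_t=\|\theta_t-\theta^*\|$ of Algorithm~\ref{alg:main} satisfy
\begin{align}
(e_{t+1}-C\Delta)_+&\le\Big(1-\frac{3M}{4L}\Big)(e_t-C\Delta)_+,\label{eq:lin}\\
e_{t+1}&\le K\big(\omega(Ke_t)+\gamma\big)e_t+K\Delta,\qquad K=CL^4.\label{eq:fast}
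\end{align}
Moreover:
\begin{enumerate}
\item[(a)] If $q\ge d\ell$, the variance form of Assumptions~\ref{a2} and~\ref{a4} suffices.
\item[(b)] Under Assumptions~\ref{a1}--\ref{a4}, if $\hat H$ is computed by the clipped aggregator \eqref{eq:clip}, then $\gamma$ may be replaced by $\gamma^\circ$. We do not claim polynomial time for this variant.
\end{enumerate}
\end{theorem}

\begin{remark}
An iteration takes four rounds, and $1-\frac{3M}{4L}\le(1-\frac{M^2}{16L^2})^4$. So \eqref{eq:lin} already gives the guarantee of \cite[Theorem 1]{SX}, without the conditions $N\gtrsim d^2\log^8(Nd)$ and $m\le e^{\sqrt d}$. That part uses standard tools and is close to \cite{Zhu}. The main new statement is \eqref{eq:fast}.
\end{remark}

\begin{corollary}\label{cor:rounds}
In Theorem~\ref{thm:main}, let $L=O(1)$ and $\omega(s)\le\rho s$ for all $s$. The error is $O(\Delta)$ from round
\[
O\Big(\log(2+\rho r)+\log\log(4+r/\Delta)+\frac{\log(2+r/\Delta)}{\log(2+1/\gamma)}\Big)
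\]
onward. The middle term is absent if $F$ is quadratic. In variant (b), $\gamma^\circ$ replaces $\gamma$.
\end{corollary}

Let $n\le d$ and $\ell=O(\log N)$, so that $\gamma^2\le2\ell d(d+q)/N$. If $N\ge(d(d+q))^{1+a}$ for a constant $a>0$, the last term is $O(1)$. Even at the smallest sample size allowed in \cite{SX}, with $q=O(d)$, it is $O(\log N/\log\log N)$.

For the lower bounds, call an instance \emph{standard} if it satisfies the assumptions with $\theta_0=0$, $r=M=\sigma=\alpha=1$, $L=3$ and $L'=(Nd)^2$. For these instances we take $\ell\asymp\log(Nd)$. In the next three statements, $d\ge C$ and $N\le e^{cd}$. Protocols may be randomized, and the learner's computation is unrestricted.

\begin{theorem}\label{thm:mod}
Let $\psi:(0,\infty)\to(0,1]$ be nondecreasing and concave. Set $s_0=1$ and $s_{i+1}=c\,s_i\psi(s_i)$. For every gradient protocol with $T\le cd$ rounds, there is a standard instance with $\omega\le\psi$, no noise and no faults, on which the error is at least $s_{T+1}$ with probability at least $1/2$. If $\psi(s)=\min\{1,s\}$, its Hessian is $1$-Lipschitz.
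\end{theorem}

\begin{theorem}\label{thm:quad}
Consider a gradient protocol with $1\le T\le cd$ rounds. In each case below there are a standard instance with quadratic $F$ and an adversary for which, with probability at least $1/2$, the error is at least
\[
\Big(c\min\Big\{1,\frac{\beta}{T^2\sqrt\ell}\Big\}\Big)^{T+2}.
\]
\begin{enumerate}
\item[(a)] $\beta=d/\sqrt N$, with Gaussian gradients and no faults.
\item[(b)] $\beta=\sqrt{dq/N}$, with Assumptions~\ref{a2} and~\ref{a4} in variance form.
\item[(c)] $\beta=(q/m)\sqrt{d/n}$, with Gaussian gradients.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $C_0$ be a large constant. Suppose $n\le d$, $4q\le m$ and $N\ge C(d\ell+q)$, with $C$ large in terms of $C_0$. Set
\[
\beta=\frac d{\sqrt N}+\frac qm\sqrt{\frac dn}\ \text{ under Assumptions~\ref{a1}--\ref{a4}},\qquad
\beta=\sqrt{\frac{dq}N}\ \text{ in variance form with }q\ge d\ell,
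\]
and suppose $\beta\notin(\ell^{-3},\ell^3)$. Let $T^*$ be the fewest rounds in which a gradient protocol attains error $C_0\Delta$ with probability $2/3$, against every adversary, on a class of standard instances. With $\Lambda=\log(1/\Delta)$,
\[
T^*\asymp\begin{cases}
1+\Lambda/\log(2+1/\beta)&\text{for quadratic risks},\\
\log\Lambda+\Lambda/\log(2+1/\beta)&\text{for risks with $1$-Lipschitz Hessian},\\
\Lambda&\text{for all standard instances}.
\end{cases}
\]
\end{corollary}

\begin{remark}
Take quadratic risks with $n=\sqrt d$ and $m=d^3$. If $q\le d$, then $O(1)$ rounds give error $O(d^{-5/4})$. If $q=m/4$, even the larger error $O(d^{-1/4})$ takes $\Theta(\log d)$ rounds. This remains true when $m$ is any larger power of $d$.
\end{remark}

\subsection{Robust Aggregators}\label{sec:agg}
The aggregator $\calR_k$ fixes $k$ disjoint groups of $\lfloor m/k\rfloor\ge m/(2k)$ workers each. It averages the inputs within each group and passes the $k$ averages to Algorithm~\ref{alg:filter}.

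\begin{algorithm}[htb]
\caption{Filter for $\hat z_1,\dots,\hat z_k\in\R^d$ (after \cite{DKK,SCV})}\label{alg:filter}
Start with weights $c_b=1$. While $\sum_bc_b\ge k/2$:
\begin{enumerate}
\item Let $\mu_c$ be the mean of the points under the weights $p_b=c_b/\sum_{b'}c_{b'}$. Let $\lambda$ be the top eigenvalue of their weighted covariance, with unit eigenvector $w$. Record $(\mu_c,\lambda)$, and leave the loop if $\lambda=0$.
\item With $\tau_b=\ip w{\hat z_b-\mu_c}^2$, set $c_b\gets c_b\,(1-\tau_b/\max_{b':c_{b'}>0}\tau_{b'})$.
\end{enumerate}
Return the recorded $\mu_c$ with the smallest $\lambda$.
\end{algorithm}

Each update zeroes a weight, so there are at most $k$ passes. Call $(x_1,\dots,x_k)$ \emph{$a$-concentrated} if, for every unit $w$, at most $k/80$ indices have $|\ip w{x_b}|>a$. Moving each $x_b$ by at most $a'$ leaves the tuple $(a+a')$-concentrated.

\begin{lemma}\label{lem:filter}
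Suppose $(z_b-\mu)_{b\le k}$ is $a$-concentrated and $\hat z_b\ne z_b$ for at most $k/4$ indices. Then Algorithm~\ref{alg:filter} returns a point within $120a$ of $\mu$.
\end{lemma}
Statements of this kind are known \cite{DL,HLZ,DKP}. Appendix~\ref{app:filter} proves this version.

For Theorem~\ref{thm:main}(b), let $\phi(x)=\max\{-R,\min\{x,R\}\}$ with $R=C\ell^{3/2}(L+\sqrt{d/n})$. For unit $v$, use instead
\begin{equation}\label{eq:clip}
\hat H(v)\in\arg\min_{\mu\in\R^d}\ \sup_{w\in S^{d-1}}\Big|\ip w\mu-\frac1m\sum_{j=1}^m\phi\big(\ip w{\hat Z_j(v)}\big)\Big|,
\end{equation}
extended by positive homogeneity as before.

\section{Main Analysis}
We use three standard facts \cite{Ver}. The first is Bernstein's inequality. The second is that a subset of a ball of radius $a$ in $\R^D$ has an $\varepsilon$-net of at most $(1+2a/\varepsilon)^D$ of its own points. The third is concentration on the sphere: if $u$ is uniform on $S^{d-1}$ and $\varphi$ is $1$-Lipschitz with mean zero, then $\|\varphi(u)\|_{L_p}\lesssim\sqrt{p/d}$ for $p\ge2$.

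\subsection{Uniform Approximation of the Gradient}
\begin{lemma}\label{lem:count}
Let $k\ge d\ell$, and let $x_1,\dots,x_k$ be independent with $\E x_bx_b^\top\preceq a^2I$. For every $A\ge1$ there is $A'$, depending only on $A$, such that the tuple is $A'a$-concentrated with probability at least $1-e^{-Ak}$.
\end{lemma}
\begin{proof}
Take a $d^{-1/2}$-net of $S^{d-1}$ with at most $(3\sqrt d)^d\le e^k$ points. For $D\ge1$ and a net point $w$, the event $|\ip w{x_b}|>Da$ has probability at most $D^{-2}$. So it occurs for more than $k/160$ indices with probability at most $2^kD^{-k/80}$. The same holds for the event $\|x_b\|>Da\sqrt d$. Choose $D$ so that $(e^k+1)2^kD^{-k/80}\le e^{-Ak}$. Outside these exceptions the tuple is $2Da$-concentrated.
\end{proof}

\begin{proposition}\label{prop:grad}
Assume the hypotheses of Theorem~\ref{thm:main}, or of its part (a). On $\mathcal E$, outside an event of probability $2e^{-d}$, the following holds for all $\theta\in\Theta_0$. If $G$ is $\calR_{k_1}$ of $(g_j(\theta))_j$ with any $q$ entries replaced, then
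\[
\|G-\nabla F(\theta)\|\le C_1\Delta+C_1\sqrt{(d\ell+q)/N}\,\|\theta-\theta^*\|,
\]
where $C_1\ge1$ is an absolute constant.
\end{proposition}
\begin{proof}
Write $k=k_1\ge4q$. Let $x_b(\theta)$ be the average over group $b$ of
\[
\nabla f(X_i,\theta)-\nabla F(\theta)=\nabla f(X_i,\theta^*)+h(X_i,\theta).
\]
On $\mathcal E$ it is $(L+L')$-Lipschitz in $\theta$. By Lemma~\ref{lem:filter}, and since $1/N\le\Delta$, it suffices to show that $(x_b(\theta))_b$ is concentrated at the stated scale for $\theta$ in a $1/(N(L+L'))$-net of $\Theta_0$. This net has at most $e^{Cd\ell}$ points.

For a tuple $x$, consider the norm
\[
\|x\|_*=\sup_{w\in S^{d-1}}\frac1k\sum_b|\ip w{x_b}|=\max_{\varepsilon\in\{\pm1\}^k}\Big\|\frac1k\sum_b\varepsilon_bx_b\Big\|.
\]
By Markov's inequality, $x$ is $80\|x\|_*$-concentrated. Suppose the $x_b$ are group averages of i.i.d.\ sub-exponential vectors. Then $\frac1k\sum_b\varepsilon_bx_b$ is a signed average of at least $N/2$ of them. Bernstein's inequality, with a union bound over the signs and a $\frac12$-net of the sphere, gives $\|x\|_*\lesssim\sqrt{(k+d+y)/N}$ with probability $1-e^{-y}$, provided $k+d+y\le N$. Apply this to $\nabla f(X,\theta^*)$ with $y=d$, and to $h(X,\theta)/\|\theta-\theta^*\|$ at each net point with $y=Cd\ell$. The triangle inequality for $\|\cdot\|_*$ finishes the sub-exponential case.

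In case (a) we have $k\ge d\ell$ and $\E x_b(\theta)x_b(\theta)^\top\preceq C\Delta^2(1+\|\theta-\theta^*\|)^2I$. Apply Lemma~\ref{lem:count} at each net point, with $A$ a large constant.
\end{proof}

\subsection{Uniform Approximation of Hessian-Vector Products}
Let $H_{\theta,s}$ be the average of $\nabla^2F$ over $B(\theta,s)$, so that $MI\preceq H_{\theta,s}\preceq LI$. Let
\[
\calP=\big\{(\theta,s,v):\ \theta\in\Theta_0,\ \max\{1/N,\|\theta-\theta^*\|/2\}\le s\le r,\ v\in S^{d-1}\big\}.
\]
\begin{proposition}\label{prop:hess}
Assume the hypotheses of Theorem~\ref{thm:main}, or of its part (a), and let $\gamma\le1/3$. On $\mathcal E$, outside an event of probability $e^{-d}$, Step 2 run at $(\theta,s)$ gives
\[
\|\hat H(v)-H_{\theta,s}v\|\le C_2L\gamma
\]
for all $(\theta,s,v)\in\calP$ and all corruptions. In case (b), the same statement holds with $\gamma^\circ$ in place of $\gamma$.
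\end{proposition}
\begin{proof}
Define the uncorrupted quantities
\[
y_j=\frac{g_j(\theta+su_j)-g_j(\theta-su_j)}{2s},\qquad Z_j=d\ip{u_j}vy_j .
\]
For fixed $(\theta,s,v)$ the $Z_j$ are i.i.d. Since two rounds are used, $\hat Z_j(v)\ne Z_j$ for at most $2q$ workers.

\paragraph{The mean.}
The terms $\nabla f(X_i,\theta^*)$ cancel in $y_j$. Thus $y_j=\Phi(u_j)+\nu_j$, where
\[
\Phi(u)=\frac{\nabla F(\theta+su)-\nabla F(\theta-su)}{2s},\qquad
\nu_j=\frac1n\sum_{i\in\mathcal S_j}\frac{h(X_i,\theta+su_j)-h(X_i,\theta-su_j)}{2s}.
\]
We have $\E[\nu_j\mid u_j]=0$. The symmetry of $u$ and the divergence theorem give
\[
\E Z_j=\frac ds\,\E\big[\ip uv\nabla F(\theta+su)\big]=H_{\theta,s}v .
\]

\paragraph{The moments.}
Fix a unit $w$ and $p\ge2$. The map $u\mapsto\ip w{\Phi(u)}$ is odd and $L$-Lipschitz. Concentration on the sphere and the Cauchy--Schwarz inequality give $\|d\ip uv\ip w{\Phi(u)}\|_{L_p}\lesssim pL$.

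Next, $\|\theta\pm su_j-\theta^*\|\le3s$. So Assumption~\ref{a4} and Bernstein's inequality bound the conditional $L_p$ norm of $\ip w{\nu_j}$ given $u_j$ by $Cp/\sqrt n$. Since $\|\ip{u_j}v\|_{L_p}\lesssim\sqrt{p/d}$,
\begin{equation}\label{eq:mom}
\|\ip w{Z_j}\|_{L_p}\le p^{3/2}V,\qquad V=C\big(L+\sqrt{d/n}\big).
\end{equation}
For $p=2$, only the variance form of Assumption~\ref{a4} is needed.

\paragraph{Net argument.}
On $\mathcal E$ we have $\|y_j\|\le L'$. Moving from $(\theta,s)$ to $(\tilde\theta,\tilde s)$ changes $y_j$ by at most $(L'/s)(\|\theta-\tilde\theta\|+2|s-\tilde s|)$. Hence $Z_j$ is $CdNL'$-Lipschitz on $\calP$. The same computation for $\Phi$ shows that $H_{\theta,s}v$ is $CdNL$-Lipschitz. So $\calP$ has a net of at most $e^{Cd\ell}$ points that approximates all these vectors within $1/N$.

Since $\gamma\le1/3$, we have $m\ge9(d\ell+q)$ and $k_2=\lceil d\ell\rceil+8q$. By \eqref{eq:mom}, the group averages of $Z_j-H_{\theta,s}v$ have second moment matrix at most $CV^2(k_2/m)I\preceq CL^2\gamma^2I$. By Lemma~\ref{lem:count} and a union bound, with probability $1-e^{-d}$ they are $CL\gamma$-concentrated at every net point, and hence on all of $\calP$. At most $2q\le k_2/4$ groups are corrupted, so Lemma~\ref{lem:filter} proves the first claim.

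\paragraph{The clipped aggregator.}
Choose the constant in $R$ so that $R\ge e\ell^{3/2}V$. By \eqref{eq:mom} with $p=\ell$, clipping changes $\E\ip w{Z_j}$ by at most $R^{1-\ell}(\ell^{3/2}V)^\ell\le R/N$. Extend the net to include $w$, using $\|Z_j\|\le dL'$. Apply Bernstein's inequality at each net point, and use that $\phi$ is $1$-Lipschitz. Corruption moves a clipped average by at most $4qR/m$. So, on $\mathcal E$ and outside an event of probability $e^{-d}$, the supremum in \eqref{eq:clip} at $\mu=H_{\theta,s}v$ is always at most
\[
C\big(V\sqrt{d\ell/m}+R(d\ell+q)/m\big)\lesssim L\gamma^\circ .
\]
The last step uses $d\ell^4\le m$, which follows from $\gamma^\circ\le1/3$. The minimizer in \eqref{eq:clip} is within twice this bound of $H_{\theta,s}v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Work on $\mathcal E$ and on the events of the two propositions, omitting the second if $\gamma>1/3$. For part (b), read $\gamma^\circ$ for $\gamma$ throughout. Put $\delta=C_1\Delta$ and $\lambda=C_1\sqrt{(d\ell+q)/N}$, so that $\lambda\le1/4$ and $\lambda\lesssim\gamma$. Write $e=e_t$ and $e'=\|\theta'-\theta^*\|$. By Proposition~\ref{prop:grad} and Assumption~\ref{a1},
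\begin{equation}\label{eq:G}
\tfrac34Me-\delta\le\|G\|\le\tfrac54Le+\delta,
\end{equation}
and the same holds for $(G',e')$. We will use that $\Pi$ does not increase distances to $\theta^*$. We will also use that the Lipschitz constant of a Lipschitz map on a convex body is the essential supremum of the norm of its derivative.

\paragraph{The linear bound.}
The map $x\mapsto x-\nabla F(x)/L$ is $(1-M/L)$-Lipschitz. So a gradient step, including the case $G=0$, gives $e_{t+1}\le(1-\frac{3M}{4L})e+\delta/L$. If $\theta'$ is accepted, \eqref{eq:G} gives
\[
\tfrac34Me'\le\tfrac M{8L}\big(\tfrac54Le+\delta\big)+\delta,
\qquad\text{so}\qquad e'\le\tfrac5{24}e+\tfrac32\delta.
\]
In both cases $(e_{t+1}-2\delta)_+\le(1-\frac{3M}{4L})(e-2\delta)_+$, which is \eqref{eq:lin}. In particular, $e_{t+1}\le\max\{e,2\delta\}$.

\paragraph{The Newton candidate.}
The last inequality proves \eqref{eq:fast} if $e\le4\delta$ or $\gamma\ge c/L$. So assume $e>4\delta$, $\gamma\le1/3$ and $\gamma'\triangleq C_2L\gamma\le1/2$. Then \eqref{eq:G} gives $Me/2\le\|G\|\le3Le/2$. Since $e\le2r$, it follows that $1/N\le e/2\le s\le3Le/2$, and Proposition~\ref{prop:hess} applies.

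Let $H=H_{\theta_t,s}$ and $p^*=-H^{-1}G$. One inner step $p\mapsto p^+$ satisfies
\[
\|p^+-p^*\|\le\Big(1-\frac ML\Big)\|p-p^*\|+\frac{\gamma'}L\|p\|\le\Big(1-\frac M{2L}\Big)\|p-p^*\|+\frac{\gamma'}L\|p^*\|.
\]
So the final $p$ has $\|p-p^*\|\le(1/N+2\gamma')\|p^*\|\lesssim L^2\gamma e$.

The convex set $\Theta\cap B(\theta^*,e+s)$ contains both $\theta^*$ and $B(\theta_t,s)$. On this set, $x\mapsto\nabla F(x)-Hx$ is $\omega(e+s)$-Lipschitz. Therefore
\[
\|\theta_t+p^*-\theta^*\|\le\|H(\theta_t-\theta^*)-G\|\le\omega(3Le)\,e+\lambda e+\delta .
\]
Combining the two bounds,
\begin{equation}\label{eq:cand}
e'\le\big(\omega(3Le)+CL^2\gamma\big)e+\delta .
\end{equation}

\paragraph{The safeguard.}
If $\theta'$ is accepted, \eqref{eq:cand} proves \eqref{eq:fast}. If it is rejected, then
\[
\tfrac12Me\le\|G\|<\tfrac{8L}M\|G'\|\le\tfrac{8L}M\big(\tfrac54Le'+\delta\big).
\]
So $e_{t+1}\le e\le20L^2e'+16L\delta$, and \eqref{eq:cand} again proves \eqref{eq:fast}. \qed

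\subsection{Proof of Corollary \ref{cor:rounds}}
By \eqref{eq:lin}, the error shrinks by a constant factor in each iteration while it exceeds $3K\Delta$, and it stays at most $3K\Delta$ afterwards. This proves the claim if $\gamma>(3K)^{-2}$.

Otherwise, after $O(\log(2+\rho r))$ iterations, either we are done or $x_t\triangleq3K^2\rho e_t\le1/2$. By \eqref{eq:fast},
\[
e_{t+1}\le\max\{x_te_t,\ \sqrt\gamma\,e_t,\ 3K\Delta\}.
\]
Classify the remaining iterations by which term is largest. At the $j$th iteration of the first kind, $x_t\le2^{-2^{j-1}}$. So before the error reaches $3K\Delta$ there are $O(\log\log(4+r/\Delta))$ of these, and none if $\rho=0$. There are $O(1+\log(2+r/\Delta)/\log(1/\gamma))$ iterations of the second kind. One of the third kind finishes the process. \qed

\section{Applications to Linear Regression and Logistic Regression}
In this section $n\le d$, $4q\le m$, and $N\ge C_a(d(d+q))^{1+a}$, where $a>0$ is a constant and $C_a$ is large enough.

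\subsection{Application to Linear Regression}
Let $y=\ip w{\theta^*}+\xi$, with independent $w\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,1)$. The matrix $\Sigma$ is unknown, with $I\preceq\Sigma\preceq LI$ and $L=O(1)$. For the loss $\frac12(\ip w\theta-y)^2$, the risk is quadratic, and
\[
\nabla f(X,\theta^*)=-\xi w,\qquad h(X,\theta)=(ww^\top-\Sigma)(\theta-\theta^*).
\]
The marginals of these vectors are centered products of two Gaussians, so Assumptions~\ref{a2} and~\ref{a4} hold. A $\chi^2$ tail bound on $\max_i\|w_i\|^2$ gives Assumption~\ref{a3} with $L'=O(d+\log N)$. By Corollary~\ref{cor:rounds}, \emph{$O(1)$ rounds give error $O(\Delta)$ from any initial radius $r\le N^{O(1)}$.}

\subsection{Application to Logistic Regression}
Let $w\sim\mathcal N(0,I)$ and $\Pr(y=1\mid w)=\varsigma(\ip w{\theta^*})$, where $\varsigma$ is the logistic function. Take $\theta_0=0$ and $r=O(1)$, and let $f$ be the negative log likelihood. Then
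\[
\nabla f(X,\theta)=(\varsigma(\ip w\theta)-y)w,\qquad \nabla^2F(\theta)=\E[\varsigma'(\ip w\theta)ww^\top].
\]
On $\Theta$ the eigenvalues of the Hessian lie between a constant $c_r>0$ and $1/4$. Multiplying the loss by $1/c_r$ gives Assumption~\ref{a1}. Assumptions~\ref{a2}--\ref{a4} follow as above, because $\varsigma$ is bounded and Lipschitz. The Hessian is $O(1)$-Lipschitz, because $|\varsigma''|\le1$ and $\E|\ip wx|\ip wv^2\le\sqrt3\|x\|$ for unit $v$. Hence \emph{$O(\log\log N)$ rounds give error $O(\Delta)$.}

\section{Summary and Future Directions}
Workers whose samples are too small to reveal the curvature can supply it jointly, in spite of a mobile and fully informed adversary. This reduces the $O(\log N)$ rounds of \cite{SX} to $O(\log\log N)$ or $O(1)$. The gain requires some continuity of the Hessian and a bound on $q$, and for gradient protocols both requirements are necessary. Several questions remain.
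\begin{itemize}
\item Can the contraction $\gamma^\circ$ be attained in polynomial time? We have this only for $\gamma$.
\item What is the optimal number of rounds inside the window $\ell^{-3}<\beta<\ell^3$?
\item Our lower bounds do not cover workers that take several adaptive local steps per round. How does the threshold in $q$ move for such workers?
\end{itemize}

\appendix
\section{Tightness of the Round Bounds}
Each proof draws a random instance; averaging then yields a fixed one. Hidden parameters are regarded as part of the data point, so the loss itself may be known to the learner.

\subsection{Proof of Theorem \ref{thm:mod}}
Let $\mathcal Z$ be a $\frac12$-separated subset of $B(0,1)$ with at least $2^d$ points. Draw $z_0,\dots,z_T$ independently and uniformly from $\mathcal Z$. Set $a_0=0$ and $a_{i+1}=a_i+8s_{i+1}z_i$. Let $\chi$ be a smooth radial function that equals $1$ on $B(0,\frac12)$ and $0$ outside $B(0,1)$, with first three derivatives of operator norm at most $C$. Define
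\[
f(X,\theta)=F(\theta)=\|\theta\|^2-16\sum_{i=0}^Ts_{i+1}\ip{z_i}{\theta-a_i}\,\chi\Big(\frac{\theta-a_i}{s_i}\Big).
\]
For small $c$, we have $B(a_{i+1},s_{i+1})\subset B(a_i,s_i/4)$. Term $i$ is affine on $B(a_i,s_i/2)$, so $\nabla F(a_{T+1})=0$.

The second and third derivatives of term $i$ are supported on the shell $s_i/2\le\|\theta-a_i\|\le s_i$. Their norms are at most $Cc\,\psi(s_i)$ and $Cc\,\psi(s_i)/s_i$, respectively. The shells are disjoint, and shell $i$ is at distance at least $s_i/4$ from $a_{T+1}$. For small $c$ it follows that $I\preceq\nabla^2F\preceq3I$, that $\theta^*=a_{T+1}$, and, by concavity, that $\omega(s)\le2Cc\,\psi(4s)\le\psi(s)$. If $\psi(s)\le s$, the Hessian is $1$-Lipschitz.

Consider an auxiliary run in which the replies of round $t$ omit the terms $i\ge t$. Treat the output as a query of round $T+1$. In this run, the queries of round $t$ do not depend on $z_{t-1},\dots,z_T$. The balls $B(a_{t-1}+8s_tz,s_t)$, $z\in\mathcal Z$, are disjoint. So each such query lies in $B(a_t,s_t)$ with probability at most $2^{-d}$. With probability at least $1-(mT+1)2^{-d}\ge1/2$, none does. Then the omitted terms vanish near every query, the auxiliary run equals the real one, and the output lies outside $B(\theta^*,s_{T+1})$. \qed

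\subsection{Proof of Theorem \ref{thm:quad}(a)}
A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. We use the following consequence of rotation invariance. After a GOE matrix has been applied to adaptively chosen vectors spanning $S$, its compression to $S^\perp$ is conditionally GOE.

Let $I\preceq A\preceq3I$ and $\|A^{-1}b\|\le1$. The \emph{Gaussian model} is
\[
f(X,\theta)=\tfrac12\theta^\top X\theta-\ip b\theta,\qquad X=A+W/2,\quad W\sim\mathrm{GOE}.
\]
It is standard, because $w^\top Wv$ is Gaussian with variance at most $2$ for unit $v,w$, and $\Pr(\|W\|>2\sqrt d+x)\le2e^{-x^2/4}$. We give $b$ to the learner.

\begin{lemma}\label{lem:sim}
In the Gaussian model, an honest worker can be simulated without knowledge of $A$, using at most one call per round to the oracle $v\mapsto Av+\xi/(2\sqrt n)$. Here $\|v\|=1$, and $\xi\sim\mathcal N(0,I)$ is fresh in each call.
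\end{lemma}
\begin{proof}
The worker returns $A_j\theta-b$, where $A_j=A+W_j/(2\sqrt n)$ and $W_j$ is GOE. Let $P$ project onto the span of its earlier queries. By linearity, it suffices to produce $A_jv$ for a unit $v$ with $Pv=0$. The part $PA_jv$ is known by symmetry. Given the past, $(I-P)W_jv\sim\mathcal N(0,I-P+vv^\top)$. So apply $I-P$ to the oracle's answer and add independent $\mathcal N(0,vv^\top/(4n))$ noise.
\end{proof}

Fix a unit vector $b$, and let $A=2I+U/(3\sqrt d)$ with $U$ GOE. Then $I\preceq A\preceq3I$ with probability at least $1-2e^{-d/4}$. Let $k=\lfloor d/(4T)\rfloor\ge d/(8T)$.

\paragraph{From many noisy queries to few exact ones.}
By Lemma~\ref{lem:sim}, round $t$ can be simulated from $AV+\Xi/(2\sqrt n)$. Here $V$ has $m$ unit columns and $\Xi$ has i.i.d.\ standard Gaussian entries. Let $P$ project onto the top $k$ left singular vectors of $V$. Then $V'=(I-P)V$ satisfies $\|V'\|^2\le m/k$.

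Let $\tilde A_t=A+\nu E_t$, where $\nu^2=k/(4N)$ and $E_t$ has fresh i.i.d.\ standard Gaussian entries. Then $APV+\tilde A_tV'=AV+\nu E_tV'$. The rows of the last term are independent, with covariance $\nu^2V'^\top V'\preceq I/(4n)$. Adding independent Gaussian noise therefore reproduces the round.

So it suffices to treat a learner that receives $\tilde A_1,\dots,\tilde A_T$ in advance and makes $k$ exact products with $A$ per round. Gaussian conditioning, entry by entry, gives $A=A_0+\tau U'$. Here $A_0$ is a function of the $\tilde A_t$, the matrix $U'$ is GOE and independent of them, and
\[
\tau^{-2}=9d+2T/\nu^2\le9d+64T^2N/d .
\]

\paragraph{Residuals shrink slowly.}
Let $S_t$ be the span of the exact queries of rounds $1,\dots,t$, with $S_0=\{0\}$. Let $S_{T+1}$ be the span of $S_T$ and the output $\hat\theta$. All these spaces have dimension at most $d/2$. Let $P_t$ project onto $S_t$. Using the pseudoinverse, set
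\[
x_t=(P_tAP_t)^{+}b,\qquad r_t=b-Ax_t,\qquad y=x_{t+1}-x_t,\qquad z=(I-P_t)y .
\]
Suppose $I\preceq A\preceq3I$. Then $x_t$ minimizes $F$ on $S_t$, so $P_tAy=P_t(r_t-r_{t+1})=0$. Hence $\|y\|^2\le y^\top Ay=z^\top Ay\le3\|z\|\|y\|$, and
\[
\|r_{t+1}\|\ge\|r_t\|-\|Ay\|\ge\|r_t\|-9\|z\| .
\]

For a second bound we make no assumption on the spectrum of $A$. Condition on the learner's information after round $t$ and on $P_{t+1}AP_{t+1}$. This fixes $r_t$, $y$ and $z$. The vector $(I-P_{t+1})r_{t+1}$ is then a fixed vector minus $\tau(I-P_{t+1})U'z$, and the latter has law $\mathcal N(0,\tau^2\|z\|^2(I-P_{t+1}))$. Shifting a centered Gaussian does not increase the mass of a centered ball. So a $\chi^2$ tail bound gives $\|r_{t+1}\|\ge\frac12\tau\sqrt d\,\|z\|$, except with probability $e^{-cd}$.

Use the first bound if $\|z\|\le\|r_t\|/18$, and the second otherwise. With probability at least $3/4$, we obtain $I\preceq A\preceq3I$ and $\|r_{t+1}\|\ge\tau\sqrt d\,\|r_t\|/36$ for all $t\le T$. The point $x_{T+1}$ is closest to $\theta^*$ in $S_{T+1}$ in the $A$-norm, so
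\[
\|\hat\theta-\theta^*\|\ge\tfrac13\|r_{T+1}\|\ge\tfrac13\big(\tau\sqrt d/36\big)^{T+1}.
\]
Finally, $\tau\sqrt d\ge c\min\{1,d/(T\sqrt N)\}$. \qed

\subsection{Proof of Theorem \ref{thm:quad}(b) and (c)}
Assume $q\ge1$. We construct a quadratic $F$ and a nearby function $\tilde F$ that reveals one new direction per round. The adversary will make the replies look as if they came from $\tilde F$.

Let $J=T+2$, $0<\zeta\le1/4$, $\kappa=\zeta/(1-\zeta)^2$ and $\tau=C\sqrt{\ell/d}\le1/4$. Draw a uniformly random orthonormal family $v_1,\dots,v_J$. Put $w_i=v_i-v_{i+1}$ for $i<J$, $w_J=\sqrt{1-\zeta}\,v_J$, and $b=\kappa(1-\zeta)v_1$. Let $Q_i$ project onto $\{v_1,\dots,v_{i-1}\}^\perp$. Define
\begin{align*}
F(\theta)&=\tfrac12\|\theta\|^2-\ip b\theta+\tfrac\kappa2\sum_{i=1}^J\ip{w_i}\theta^2,\\
\tilde F(\theta)&=\tfrac12\|\theta\|^2-\ip b\theta+\tfrac\kappa2\sum_{i=1}^J\big(|\ip{w_i}\theta|-\tau\|Q_i\theta\|\big)_+^2 .
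\end{align*}
The Hessian $A$ of $F$ satisfies $I\preceq A\preceq(1+4\kappa)I\preceq3I$. Using $\zeta=\kappa(1-\zeta)^2$, one checks that $\nabla F$ vanishes at $\theta^*=\sum_i\zeta^iv_i$, which has norm at most $1$.

\paragraph{The two functions are close.}
Let $D=F-\tilde F$ and $\eta=C\zeta J\tau$. We claim that $\nabla D$ is $CJ$-Lipschitz and that
\begin{equation}\label{eq:D}
\|\nabla D(\theta)\|\le\eta\|\theta\|,\qquad\|\nabla D(\theta)-\nabla D(\theta^*)\|\le\eta\|\theta-\theta^*\|\quad\text{for all }\theta.
\end{equation}
Write $D(\theta)=\frac\kappa2\sum_iD_i(Q_i\theta)$, where $D_i(y)=\ip{w_i}y^2-(|\ip{w_i}y|-\tau\|y\|)_+^2$ is continuously differentiable. In the cone $|\ip{w_i}y|\le\tau\|y\|$, it equals $\ip{w_i}y^2$, whose Hessian has norm at most $4$. Outside the cone it equals $2\tau|\ip{w_i}y|\|y\|-\tau^2\|y\|^2$, whose Hessian has norm at most $C\tau$. In both regions $\|\nabla D_i(y)\|\le C\tau\|y\|$. This gives the Lipschitz bound and the first inequality.

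For the second, $y^*=Q_i\theta^*$ satisfies $\ip{w_i}{y^*}\ge0.7\|y^*\|$. Since $\|w_i\|\le\sqrt2$ and $\tau\le1/4$, the ball $B(y^*,\|y^*\|/4)$ avoids the cone. So $\nabla D_i$ is $C\tau$-Lipschitz on this ball. For $y$ outside the ball, $\|y\|+\|y^*\|\le9\|y-y^*\|$. In both cases $\|\nabla D_i(y)-\nabla D_i(y^*)\|\le C\tau\|y-y^*\|$. Summing over $i$ proves \eqref{eq:D}.

\paragraph{Queries to $\tilde F$ make slow progress.}
We claim that a procedure that knows $b$ and evaluates $\nabla\tilde F$ at $m$ points in each of $T$ rounds has error at least $\zeta^J/2$ with probability at least $0.8$.

Consider the auxiliary run in which round $t$ omits the terms $i>t$. Its queries in round $t$ depend on the family only through $v_1,\dots,v_t$. Fix such a query $\theta$ and an index $i>t$, and condition on $v_1,\dots,v_{i-1}$. Each remaining $v_{i'}$ is uniform on the unit sphere of the range of $Q_i$, which has dimension at least $d/2$. Hence $|\ip{w_i}\theta|>\tau\|Q_i\theta\|$ has probability at most $4e^{-c\tau^2d}$. By a union bound over at most $mTJ$ pairs, the two runs agree with probability at least $0.9$.

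In the auxiliary run, the output $\hat\theta$ is conditionally independent of $v_J$ given $v_1,\dots,v_{J-1}$. So with probability at least $0.9$, the vector $v_J$ is at distance at least $1/2$ from the span of $Q_J\hat\theta$. In that case $\|\hat\theta-\theta^*\|\ge\|Q_J\hat\theta-\zeta^Jv_J\|\ge\zeta^J/2$, which proves the claim.

\paragraph{The attack for (b).}
Let $p=q/(10N)$. Choose $\zeta=c\min\{1,\sqrt{dq/N}/(T\sqrt\ell)\}$, so that $\eta^2\le p$. Each data point carries a bit $Y\sim\mathrm{Bern}(p)$, and its loss is $\tilde F+YD/p$. The risk is $F$. By \eqref{eq:D}, Assumptions~\ref{a2} and~\ref{a4} hold in variance form. The sample gradients have Lipschitz constant at most $CJ/p\le(Nd)^2$.

By Markov's inequality, with probability at least $0.9$, at most $q$ workers hold a point with $Y=1$. The adversary makes these workers reply with $\nabla\tilde F$, as all the others do. So the error is at least $\zeta^J/2$ with probability at least $0.7$.

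\paragraph{The attack for (c).}
Use the Gaussian model with this $A$ and $b$. Choose $\zeta=c\min\{1,(q/m)\sqrt{d/n}/(T^2\sqrt\ell)\}$, so that $mT\sqrt n\,\eta\le q/10$. Call $v\mapsto\nabla\tilde F(v)+b+\xi/(2\sqrt n)$ the \emph{false oracle}. Since $Av=\nabla F(v)+b$, \eqref{eq:D} shows that its answer to a unit $v$ is within total variation distance $\sqrt n\,\eta$ of the answer of the true oracle in Lemma~\ref{lem:sim}.

In each round, the adversary treats every worker that it has not yet seized as follows. It computes the honest reply. It draws the true oracle answer and the simulator's randomness from their conditional law given that reply and the past. It then draws a false answer by maximal coupling with the true one. If the two answers differ, it seizes the worker permanently. From that call on, it generates the worker's replies by feeding false answers to the simulator.

With no cap on seizures, the transcript has exactly the law produced by running all the simulators on the false oracle. That is a procedure covered by the claim above. The expected number of seized workers is at most $mT\sqrt n\,\eta\le q/10$. So capping the number at $q$ changes the run with probability at most $0.1$. The error is at least $\zeta^J/2$ with probability at least $0.7$. \qed

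\subsection{Proof of Corollary \ref{cor:tight}}
For the upper bounds, \eqref{eq:lin} gives $O(\Lambda)$ rounds. This covers the third class and the case $\beta\ge\ell^3$. Suppose $\beta\le\ell^{-3}$. In the sub-exponential case, $\gamma^\circ\le\Delta+2\ell^2\beta\le\Delta+2\beta^{1/3}$. In the variance case, $\gamma\le2\beta$. Now apply Corollary~\ref{cor:rounds}.

For the lower bounds, clearly $T^*\ge1$, and we may assume $T^*\le\Lambda\le\min\{\ell,cd\}$. Theorem~\ref{thm:quad} gives
\[
(T^*+2)\log\big(C\max\{1,\ell^{5/2}/\beta\}\big)\ge\Lambda-\log C_0 .
\]
Outside the window, the logarithm on the left is $O(\log(2+1/\beta))$. This gives the term $\Lambda/\log(2+1/\beta)$ in the first two classes. Theorem~\ref{thm:mod} with $\psi(s)=\min\{1,s\}$ has $s_i=c^{2^i-1}$, and so forces $T^*\gtrsim\log\Lambda$ in the second class. With $\psi\equiv1$ it has $s_i=c^i$, and forces $T^*\gtrsim\Lambda$ in the third. \qed

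\section{Robust Mean Estimation}\label{app:filter}
We prove Lemma~\ref{lem:filter}. Write $x_b=z_b-\mu$.

\paragraph{Step 1: a large subset has small second moment.}
This is the Gaussian rounding argument of \cite{DL,HLZ}. Let $U\succeq0$ have trace $1$, and let $g\sim\mathcal N(0,U)$. If $x_b^\top Ux_b>64a^2$, then $|\ip g{x_b}|>4a$ with probability at least $0.6$. Also $\Pr(\|g\|>4)\le1/16$. So $|\ip g{x_b}|>a\|g\|$ with probability more than $1/2$. By $a$-concentration, there are at most $k/40$ such indices $b$.

The minimax theorem now gives $\pi\in[0,1]^k$ with $\sum_b\pi_b\ge39k/40$ and $\sum_b\pi_bx_bx_b^\top\preceq64ka^2I$. At most $k/20$ indices have $\pi_b<1/2$. Let $\calG$ be the set of uncorrupted indices with $\pi_b\ge1/2$. Then
\[
|\calG|\ge0.7k,\qquad\sum_{b\in\calG}x_bx_b^\top\preceq k\bar a^2I,\qquad\bar a^2=128a^2 .
\]

\paragraph{Step 2: some recorded $\lambda$ is at most $20\bar a^2$.}
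Let $W$ be the total weight removed so far. We show that, as long as every recorded $\lambda$ exceeds $20\bar a^2$, at least $0.6W$ has been removed from indices outside $\calG$. This invariant implies $W\le k/2$, so the loop continues. It also implies
\[
\epsilon\triangleq\sum_{b\notin\calG}p_b\le\frac{0.3k-0.6W}{k-W}\le0.3.
\]

Consider a pass at which the invariant holds. Put $t_b=\ip w{\hat z_b-\mu_c}$, and let $\bar t$ be the $p$-weighted mean of the $t_b$ over $\calG$. Since $\sum_bp_bt_b=0$ and $\sum_bp_bt_b^2=\lambda$, the Cauchy--Schwarz inequality gives
\[
(1-\epsilon)^2\bar t^{\,2}=\Big(\sum_{b\notin\calG}p_bt_b\Big)^2\le\epsilon\big(\lambda-(1-\epsilon)\bar t^{\,2}\big).
\]
This rearranges to $(1-\epsilon)\bar t^{\,2}\le\epsilon\lambda$. Using $p_b\le2/k$,
\[
\sum_{b\in\calG}p_b\tau_b\le(1-\epsilon)\bar t^{\,2}+\sum_{b\in\calG}p_b\ip w{x_b}^2\le0.3\lambda+2\bar a^2\le0.4\lambda .
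\]
The weight removed from index $b$ is proportional to $p_b\tau_b$, so the invariant is preserved. Since the loop terminates, some recorded $\lambda$ is at most $20\bar a^2$.

\paragraph{Step 3: the output is close to $\mu$.}
At every recorded pass $p_b\le2/k$, and so $\sum_{b\in\calG}p_b\ge0.4$. For the returned pair $(\mu_c,\lambda)$ and every unit $v$,
\[
0.4\ip v{\mu_c-\mu}^2\le2\sum_{b\in\calG}p_b\ip v{z_b-\mu_c}^2+2\sum_{b\in\calG}p_b\ip v{x_b}^2\le2\lambda+4\bar a^2\le44\bar a^2 .
\]
Hence $\|\mu_c-\mu\|\le\sqrt{110\cdot128}\,a\le120a$. \qed

\end{document}
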